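# Sharp Stability Thresholds for Multi-Task Temporal Difference Learning under Low-Rank Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the truncated-SVD temporal-difference (TD) method of Bai, Zeng, Romberg and Doan, which evaluates $N$ tasks jointly by bootstrapping from a rank-$k$ approximation of the current estimates. Their analysis concerns synchronous updates under one transition kernel, and they leave the asynchronous case open. We show that under asynchronous updates the critical discount factor is exactly $2/(1+\sqrt N)$, for every $k<N$. Below this value every run is bounded. Above it the iterates can diverge with high probability from a Gaussian initialization, on a symmetric chain with positive transition probabilities, even if all tasks are identical and every entry is updated at bounded intervals. Tabular TD converges under any such schedule.

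We also find the threshold for synchronous updates when the tasks have different kernels. It is the reciprocal of the maximal relative projection constant $\lambda(k,N)$, for example $3/4$ when $k=2$. Above it we construct instances with a rank-one value matrix on which the method diverges from a neighborhood of zero, at the largest possible polynomial exponent up to an arbitrarily small loss. This remains true when the singular subspace is computed only approximately.

## 1 Introduction

Reinforcement learning (RL) agents often need the value functions of many related tasks, and low-rank structure is a natural way to share data among them. Bai et al. (2025) build this structure into TD learning. They store the estimates as the columns of a matrix and bootstrap from its truncated singular value decomposition (SVD). They note that truncation could destabilize the updates, and they answer this concern with an $\mathcal O(\ln t/t)$ convergence bound.

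Their model assumes that every estimate is updated in every iteration and that all tasks share one transition kernel. Tabular TD needs neither assumption. This paper determines how far the stability of the truncated method extends when either one is dropped. Our contributions are the following.

- **Asynchronous Updates:** Bai et al. propose an asynchronous version as future work. We prove that its critical discount factor is $2/(1+\sqrt N)$, whatever the truncation rank. Thus discarding a single singular value is as dangerous as discarding all but one. In the construction, some rows rotate the singular subspace around a closed loop and return to their starting values, while other rows use the rotation to grow.

- **Task-Dependent Environments:** For synchronous updates with different kernels, the critical discount factor is $1/\lambda(k,N)$. We also determine the worst-case growth exponent above it. Both statements hold for exact and approximate truncation.

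- **An Explicit Example:** We give an instance with six states, three tasks and constant rewards whose diverging iterates have a closed form.

### 1.1 Related Work

**Multi-Task TD Learning.** The closest work is Bai et al. (2025). Xiong et al. (2024) and Wang et al. (2026) prove convergence rates for factored methods that learn a shared representation across different environments; the latter project the task weights onto a ball. Guo and Moothedath (2026) estimate a low-rank reward matrix. These are guarantees for other algorithms. We know of no earlier stability threshold for the truncated method in either of our settings.

**Divergence under Function Approximation.** Baird (1995), Gordon (1995) and Tsitsiklis and Van Roy (1997) showed that bootstrapping through a function approximator can diverge. Gordon identified expansion in the maximum norm as the cause. In low-rank value iteration, Shah et al. (2020) control this expansion by assuming a small discount factor. Our projection acts across tasks and is recomputed from the iterate, so a diverging run has to keep generating its own harmful projections.

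**Asynchronous Iterations.** Chazan and Miranker (1969) showed that a linear iteration tolerates arbitrary update orders and bounded delays exactly when the entrywise absolute value of its matrix has spectral radius below one. Our iteration is nonlinear, and our schedules use no delays. Tsitsiklis (1994) proved convergence of tabular methods under history-dependent schedules. Antrobius and Zhang (2026) recently showed that differential TD can diverge without local clocks.

**Projection Constants.** We use the variational formula of Chalmers and Lewicki (2009). The coordinate-splitting and commutation arguments in Lemma 3 adapt tools from this literature (see Basso, 2019), and its trace identity is an instance of trace duality. To turn that identity into a divergence proof, we borrow the relative-entropy Lyapunov function of replicator dynamics (Hofbauer and Sigmund, 1998).

## 2 Problem Formulation

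There are $N\ge2$ tasks on a common set of $d$ states, with discount factor $\gamma\in(0,1)$. Under the policy being evaluated, task $i$ has transition matrix $P^i$ and rewards in $[0,1]$ with means $R(s,i)$. The value matrix $V_*\in\mathbb R^{d\times N}$ solves
$$V_*(s,i)=R(s,i)+\gamma\sum_{s'}P^i(s,s')V_*(s',i),$$
and $r$ denotes its rank. The kernel is *common* if $P^1=\dots=P^N$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry, $|A|$ for the entrywise absolute value, and $\circ$ for the entrywise product. Rows of a matrix are treated as vectors. The set of orthogonal projectors of rank $k$ on $\mathbb R^N$ is $\mathcal Q_{k,N}$. Throughout, $1\le k<N$.

The two constants that govern stability are
$$\Lambda=\frac{1+\sqrt N}{2},\qquad \lambda(k,N)=\max\big\{u^\top|Q|u:\ \|u\|=1,\ Q\in\mathcal Q_{k,N}\big\}.$$
Chalmers and Lewicki (2009) proved that $\lambda(k,N)$ is the largest, over $k$-dimensional subspaces of $\ell_\infty^N$, of the least norm of a projection onto the subspace. Our proofs use only the formula above.

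## 3 Truncated SVD-TD Learning with General Update Schedules

The rank-$k$ truncated SVD of $V$ is $VQ$, where
$$Q\in\arg\max_{Q'\in\mathcal Q_{k,N}}\langle V^\top V,Q'\rangle=\arg\min_{Q'\in\mathcal Q_{k,N}}\|V-VQ'\|_F. \tag{1}$$
Ties may be broken arbitrarily. To cover approximate computation, we call $Q\in\mathcal Q_{k,N}$ *$\kappa$-accurate* if $\|V-VQ\|_F$ is at most $\kappa$ times the minimum in (1).

> **Algorithm 1.** Start from $V_0$. For $t=0,1,\dots$:
>
> 1. Compute $Q_t$ from $V_t$ by (1), and choose a set $\mathcal U_t$ of entries.
> 2. For each $(s,i)\in\mathcal U_t$, sample $s'\sim P^i(s,\cdot)$ and a reward $R_t(s,i)$, and set
> $$V_{t+1}(s,i)=V_t(s,i)+\alpha_t\big(R_t(s,i)+\gamma(V_tQ_t)(s',i)-V_t(s,i)\big).$$
> 3. Leave the other entries unchanged.

We use the step sizes of Bai et al., $\alpha_t=1/(1+(1-\gamma)t)$. The first step size is one, and
$$\tau_t:=\sum_{p<t}\alpha_p=\frac{\ln t}{1-\gamma}+O(1).$$
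Their algorithm is the *synchronous* case, in which $\mathcal U_t$ contains every entry.

In general, $\mathcal U_t$ may depend on the instance and on the history before iteration $t$. A schedule is *$B$-regular* if every entry is updated in every window of $B$ consecutive iterations. Tabular TD, which has $Q_t=I$, converges almost surely whenever the step sizes applied to each entry have infinite sum and finite sum of squares (Tsitsiklis, 1994). This covers every $B$-regular schedule.

The following baseline is proved in the Appendix. It includes the synchronous case with a common kernel.

**Proposition 1.** *Suppose the kernel is common and $\mathbb E\|V_0\|_F^2<\infty$. Suppose $\mathcal U_t$ is independent of the past and of the samples, and contains $(s,i)$ with a fixed probability $p_{si}>0$. Then $\sup_t\mathbb E\|V_t\|_F^2<\infty$ for every $\gamma<1$.*

## 4 Main Results

Our first result concerns asynchronous updates. For even $d$, group the states into pairs $\{s,\bar s\}$, and let $P_0$ be the kernel that swaps the two states of each pair. Put
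$$P_\xi=(1-\xi)P_0+\xi\mathbf 1\mathbf 1^\top/d.$$
This kernel is symmetric, and all its entries are positive when $\xi>0$.

**Theorem 1.** *Let $1\le k<N$.*

*(a) If $\gamma<1/\Lambda$, then for all kernels, schedules and samples,*
$$\|V_t\|_{\max}\le\max\Big\{\|V_0\|_{\max},\frac1{1-\gamma\Lambda}\Big\}\quad\text{for all }t.$$

*(b) If $\gamma>1/\Lambda$ and $\delta>0$, there are $d,B$ and $\xi_0,\varsigma_0,c>0$ with the following property. Take the common kernel $P_\xi$ with $0\le\xi\le\xi_0$, and any rewards in $[0,1]$. Let $V_0$ have independent $\mathcal N(0,\varsigma^2)$ entries with $\varsigma\ge\varsigma_0$. Then under some $B$-regular schedule, with probability at least $1-\delta$,*
$$\|V_t\|_{\max}\ge t^c\quad\text{for all large }t.$$

The rewards in (b) are arbitrary, so the tasks may be identical and $r=1$. The synchronous method converges on these instances when $r\le k$. Indeed, the argument of Bai et al. uses $\|P\|_2\le1$, which holds for $P_\xi$, and a bounded noise variance, which Proposition 1 supplies. Thus truncation and asynchrony are each harmless here, and the divergence requires both.

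Our second result concerns different kernels.

**Theorem 2.** *Let the updates be synchronous, and put $\lambda=\lambda(k,N)$ and $\theta=(\gamma\lambda-1)/(1-\gamma)$.*

*(a) Consider any kernels, any samples and any sequence $Q_t\in\mathcal Q_{k,N}$. If $\gamma<1/\lambda$, then*
$$\|V_t\|_{\max}\le\sqrt N\max\Big\{\|V_0\|_{\max},\frac1{1-\gamma\lambda}\Big\}\quad\text{for all }t.$$
*If $\gamma>1/\lambda$, then $\|V_t\|_{\max}=O(t^\theta)$.*

*(b) Let $\gamma>1/\lambda$, $0<\theta'<\theta$, $1\le r\le k$ and $\kappa\ge1$. There is an instance with deterministic transitions and rewards and $\operatorname{rank}V_*=r$ that has the following property. For every $V_0$ in a neighborhood of zero and every choice of $\kappa$-accurate projectors $Q_t$,*
$$\|V_t\|_{\max}\ge t^{\theta'}\quad\text{for all large }t.$$

Known values of $\lambda(k,N)$ (König et al., 1983; Chalmers and Lewicki, 2010; Deręgowska and Lewandowska, 2023) give these thresholds.

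| Rank $k$ | Tasks | Critical discount factor in Theorem 2 |
|---|---|---|
| $1$ | $N\ge2$ | $1$ |
| $2$ | $N\ge3$ | $3/4$ |
| $3$ | $N\ge6$ | $(\sqrt5-1)/2$ |
| $7$ | $N\ge28$ | $2/5$ |
| $23$ | $N\ge276$ | $3/14$ |
| $N-1$ | $N\ge2$ | $N/(2N-2)$ |

### 4.1 Proof of Theorem 1

The proof uses two lemmas, both proved in the Appendix. The first measures how much a projector can enlarge an entry.

**Lemma 1.** *Every $Q\in\mathcal Q_{k,N}$ satisfies $\|Qv\|_{\max}\le\Lambda\|v\|_{\max}$. Moreover, for each $j$ and each $\sigma\in\{\pm1\}^N$ there is $Q^{j,\sigma}\in\mathcal Q_{k,N}$ with*
$$Q^{j,\sigma}e_j=\tfrac12\big(e_j+\sigma/\sqrt N\big).$$

An updated entry is a convex combination of its old value and a number of absolute value at most $1+\gamma\Lambda\|V_t\|_{\max}$. Part (a) follows by induction.

For part (b), consider first the kernel $P_0$ with zero rewards. At a matrix $W$, the *target* of entry $(s,j)$ is $\gamma(WQ)(\bar s,j)$. A *move* is a line segment of matrices along which exactly one entry changes. It is *admissible* if the target minus the entry is nonzero and has the sign of the change. We require this at every point of the closed segment and for every maximizer $Q$ in (1).

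**Lemma 2.** *Suppose a finite sequence of admissible moves leads from some $W\ne0$ to $KW$, where $K>1$. Then the conclusion of Theorem 1(b) holds.*

It remains to construct such a sequence.

**Step 1: A tour of projectors.** Fix $1<K<\gamma\Lambda$. For an integer $M$ put
$$\beta=(2M)^{-1/2},\qquad \varepsilon=8N^{3/2}/M,\qquad g=\gamma\beta/2.$$
Take $M$ so large that
$$\varepsilon<\beta/2,\qquad \beta\le\Lambda-1,\qquad K<\gamma(\Lambda-\varepsilon). \tag{2}$$
The set $\mathcal Q_{k,N}$ is path-connected. It therefore contains a sequence $\Pi_0,\dots,\Pi_T$ that includes every $Q^{j,\sigma}$ and satisfies $\|\Pi_{l+1}-\Pi_l\|_{\max}\le1/(2M)$.

Say that $W$ is *tuned to* $\Pi_l$ if
$$W^\top W=c_1I+c_2(M\Pi_l+\Delta)\quad\text{with }c_2>0\text{ and }\|\Delta\|_{\max}\le4.$$
In this case every maximizer $Q$ in (1) satisfies
$$0\le\langle M\Pi_l+\Delta,Q-\Pi_l\rangle=-\tfrac M2\|Q-\Pi_l\|_F^2+\langle\Delta,Q-\Pi_l\rangle.$$
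Hence $\|Q-\Pi_l\|_F\le8N/M$, and
$$|\sigma^\top(Q-\Pi_l)e_j|\le\varepsilon\quad\text{for all }j\text{ and }\sigma\in\{\pm1\}^N. \tag{3}$$

**Step 2: Switches.** Let $G_l$ be $M\Pi_l$ with each entry rounded toward zero to an integer. The entries of $G_{l+1}-G_l$ lie in $\{0,\pm1\}$.

Consider an index $l$ and an unordered position $\{i,j\}$, possibly diagonal, at which $G_{l+1}$ and $G_l$ differ. One of $|\Pi_l(i,j)|$ and $|\Pi_{l+1}(i,j)|$ is at least $1/M$, so $|\Pi_l(i,j)|\ge\beta^2$. Since $\Pi_l$ is positive semidefinite, we can name the indices so that $\Pi_l(j,j)\ge\beta^2$. Let $\sigma$ be a sign vector of $\Pi_le_j$. Then
$$\sigma^\top\Pi_le_j\ge\|\Pi_le_j\|\ge\beta,\qquad \sigma^\top Q^{j,-\sigma}e_j=\tfrac12(\sigma_j-\sqrt N)\le-\beta. \tag{4}$$

For each such $(l,\{i,j\})$ create two pairs of states, called *switches*. Write $(x,y)$ for the two rows of a pair. The *up-switch* has $x=\sigma$ and the *down-switch* has $x=-\sigma$. In both, the row $y$ has two positions:
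$$(y_{\rm low},y_{\rm high})=\begin{cases}\big(g(e_i-\tfrac12e_j),\ g(e_i+\tfrac12e_j)\big),& i\ne j,\\ (0,\ ge_j),& i=j.\end{cases}$$
Raising a switch from low to high changes only $y_j$. It adds $g^2$ to the Gram matrix at position $\{i,j\}$ and has no other net effect.

The target of $y_j$ is $\gamma x^\top Qe_j$, while $|y_j|\le g<\gamma(\beta-\varepsilon)$. So (3) and (4) give two facts.

- While the full matrix is tuned to $\Pi_l$, raising the up-switch and lowering the down-switch are admissible.
- While it is tuned to $Q^{j,-\sigma}$, the two opposite moves are admissible.

Both facts remain true if the two rows of a switch are multiplied by the same positive number.

**Step 3: A closed lap.** A *lap* follows the sequence $G_0,G_1,\dots,G_T,\dots,G_1,G_0$, changing one position at a time. Each position at which $G_l$ and $G_{l+1}$ differ is increased once and decreased once in passing between them. We make the increase by raising its up-switch and the decrease by lowering its down-switch. These moves are assigned the projector $\Pi_l$.

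On the first arrival at the index of $Q^{j,-\sigma}$, we also lower that up-switch and immediately raise that down-switch. These moves are assigned the projector $Q^{j,-\sigma}$. Their effects on the Gram matrix cancel.

Every switch is therefore raised once and lowered once per lap. Start each switch in the position required by its first move. A lap then returns every switch to its starting position.

Next we add pairs that stay fixed during a lap. Let $G'$ be the initial Gram matrix of the $y$-rows. For large $c'$, the matrix $c'I+g^2G_0-G'$ is positive semidefinite. It is thus a finite sum of terms $yy^\top$ with $\|y\|_{\max}\le g$, and we add a pair $(\mathbf 1,y)$ for each term. We then add pairs $(\sigma,0)$ until all sign vectors occur equally often as $x$-rows.

Call the resulting matrix a *unit*. All its pairs have the form $(\sigma,y)$ with $\|y\|_{\max}\le g$, and its Gram matrix is $c''I+g^2G_0$ for some $c''$. During a move assigned $\Pi_l$, its Gram matrix is
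$$c''I+g^2(M\Pi_l+\Delta),\qquad\|\Delta\|_{\max}\le3. \tag{5}$$
Here rounding contributes at most $1$, and the changes relative to $G_l$ contribute at most $1$. An off-diagonal switch in motion contributes at most $1/4$ more, on the diagonal.

**Step 4: Growth.** Let $W$ consist of $L+1$ copies of the unit. We enlarge the copies by the factor $K$, one at a time. While one copy is being enlarged, the other $L$ copies, each of scale $1$ or $K$, run laps together. Each move of a lap is made by all of them in turn.

Their total Gram matrix is $L'$ times a matrix of the form (5), where $L'\ge L$ is the sum of their squared scales. The copy being enlarged will have entries bounded by $K$, so its Gram matrix is bounded independently of $L$. For large $L$, the full matrix is therefore always tuned to the assigned projector. All lap moves are admissible, and a lap can be paused with the matrix tuned to any chosen $Q^{j,\sigma}$.

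Now consider a row of the copy being enlarged whose partner row is $\rho\sigma$, with $\rho>0$. Let $z$ be the target of its $j$th entry. By (2) and (3),
$$\sigma_jz\ge\rho\gamma(\Lambda-\varepsilon)>\rho K\quad\text{at }Q^{j,\sigma_j\sigma},$$
$$\sigma_jz\le-\rho\gamma(\Lambda-1-\varepsilon)<-\rho g\quad\text{at }Q^{j,-\sigma_j\sigma}.$$
During one lap we can thus move this entry admissibly to any value $v$ with $-\rho g\le\sigma_jv\le\rho K$. Working one entry at a time, we perform
$$(\sigma,y)\to(\sigma,\sigma)\to(K\sigma,\sigma)\to(K\sigma,Ky).$$
Doing this for every pair of every copy leads from $W$ to $KW$. Lemma 2 completes the proof. ∎

### 4.2 Proof of Theorem 2

For part (a), let $v_t(i)=\max_s|V_t(s,i)|$. Entrywise,
$$v_{t+1}\le(1-\alpha_t)v_t+\alpha_t(\mathbf 1+\gamma|Q_t|v_t).$$
The symmetric nonnegative matrix $|Q_t|$ has spectral norm at most $\lambda$. Hence
$$\|v_{t+1}\|\le\big(1+\alpha_t(\gamma\lambda-1)\big)\|v_t\|+\alpha_t\sqrt N,$$
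which gives both claims.

Part (b) uses two more lemmas from the Appendix.

**Lemma 3.** *Let $\lambda=\lambda(k,N)>1$. There are an integer $n$ with $k<n\le N$, a projector $Q_\circ\in\mathcal Q_{k,n}$ with range $H$, a positive unit vector $u$, and a symmetric $S\in\{\pm1\}^{n\times n}$ with the following properties.*

*(i) $(S\circ Q_\circ)u=\lambda u$, and $H$ contains a vector $w\in(0,1]^n$.*

*(ii) For positive $m\in\mathbb R^n$, let $Q(m)$ be the orthogonal projector onto $\operatorname{diag}(m_i/u_i)H$. Then*
$$\sum_iu_i^2\,\frac{\big((S\circ Q(m))m\big)_i}{m_i}=\lambda.$$

*(iii) For all $Q\in\mathcal Q_{k,n}$ and unit vectors $x$, we have $x^\top(S\circ Q)x\le\lambda$. For some fixed $\omega>0$, this bound improves to $\lambda-\omega$ whenever $\min_i|x_i|\le\omega$.*

**Lemma 4.** *Let $V$ consist of $L$ copies of a block of rows $Y$ and one further block $Z$. Let $Q$ be $\kappa$-accurate for $V$. If $\bar Y$ has rank $k$ and $\bar Q$ is the projector onto its row space, then*
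$$\|Q-\bar Q\|_F\le3\kappa\,\frac{\|Y-\bar Y\|_F+L^{-1/2}\|Z\|_F}{\sigma_k(\bar Y)}.$$

**Step 1: The instance.** Let $U=\operatorname{diag}(u)$, and let $h_1,\dots,h_k$ be an orthonormal basis of $H$. Let $\Gamma$ be the finite set of entries of the vectors $\pm U^{-1}h_l$. There are three kinds of states, and the first two carry a label $\ell_s\in\Gamma^n$.

- There are $L$ *bulk* states for each of the $2k$ labels $\pm U^{-1}h_l$.
- There is a *relay* state $(i,c)$, with label $cSe_i$, for each $i\le n$ and $c\in\Gamma$.
- There are $r$ states $o_1,\dots,o_r$ that are absorbing for every task.

From a labeled state $s$, task $j\le n$ moves to the relay $f_j(s)=(j,\ell_s(j))$. A task $j>n$ moves to $o_1$ with reward zero.

Put $\psi=1$ on bulk states and $\psi(i,c)=1-\zeta cu_i/w_i$ on relays. For labeled $s$ and $j\le n$, set
$$R(s,j)=\big(\psi(s)-\gamma\psi(f_j(s))\big)w_j=(\psi(s)-\gamma)w_j+\gamma\zeta\ell_s(j)u_j.$$
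Fix $\zeta>0$ small enough that these rewards lie in $[0,1]$. Give $o_1$ the reward row $(1-\gamma)(w,0)$. Give $o_2,\dots,o_r$ reward rows in $[0,1]^N$ that make the $r$ rows linearly independent.

The Bellman equation gives $V_*(s,\cdot)=\psi(s)(w,0)$ on labeled states, so $\operatorname{rank}V_*=r$.

Assume $\|V_0\|_{\max}\le1$. All implied constants below are independent of $L$, of $V_0$, of the choice of projectors, and of the time $t_0$ introduced in Step 4.

**Step 2: The early iterations.** Suppose for the moment that $V_0=0$ and $Q_t=Q_\circ\oplus0$. By Lemma 3(i) and induction, for $t\ge1$ the labeled rows are
$$\big((\psi(s)-b_t)w+a_tU\ell_s,\ 0\big), \tag{6}$$
where $b_1=\gamma$, $a_1=\gamma\zeta$, and
$$b_{t+1}=(1-\alpha_t(1-\gamma))b_t,\qquad a_{t+1}=(1+\alpha_t(\gamma\lambda-1))a_t.$$
The induction uses $Q_\circ w=w$ and $(Q_\circ U\ell_{(j,c)})_j=c\lambda u_j$. Note that $a_t\to\infty$, and that the bulk rows in (6) span $H\oplus0$.

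In the actual run, bulk states with equal labels have equal rows for $t\ge1$, since the first step size is one. Apply Lemma 4 inductively, with $\bar Y$ given by (6). For each fixed $t\ge1$, the labeled rows of $V_t$ then tend to (6) as $L\to\infty$ and $\|V_0\|_{\max}\to0$. The convergence is uniform over $\kappa$-accurate projectors.

**Step 3: Reduction to $n$ coordinates.** An absorbing row satisfies $v_{t+1}=(1-\alpha_t)v_t+\alpha_t\gamma Q_tv_t+O(\alpha_t)$, so it is $O(1)$. Consequently all entries in columns $j>n$ are $O(1)$.

For $t\ge1$, labeled $s$ and $j\le n$, the difference $V_t(s,j)-R(s,j)$ depends only on $j$ and $c=\ell_s(j)$. Call it $y_t^c(j)$. With $\tilde Q_t$ the leading $n\times n$ block of $Q_t$,
$$y_{t+1}^c(i)=(1-\alpha_t)y_t^c(i)+\alpha_t\gamma\sum_{j\le n}\tilde Q_t(i,j)\,y_t^{cS_{ij}}(j)+O(\alpha_t).$$
The sum $y_t^c+y_t^{-c}$ evolves with the matrix $(1-\alpha_t)I+\alpha_t\gamma\tilde Q_t$ and forcing $O(\alpha_t)$. It is therefore $O(1)$.

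For $c\ne0$ put $m_t^c=(y_t^c-y_t^{-c})/(2c)$. Then
$$m_{t+1}^c=A_tm_t^c+O(\alpha_t),\qquad A_t=(1-\alpha_t)I+\alpha_t\gamma\,(S\circ\tilde Q_t), \tag{7}$$
and
$$V_t(s,j)=c\,m_t^c(j)+O(1),\qquad c=\ell_s(j), \tag{8}$$
where the first term is read as zero if $c=0$.

**Step 4: An invariant cone.** For positive $m\in\mathbb R^n$ define
$$F(m)=\sum_iu_i^2\ln m_i,\qquad G(m)=\ln\|m\|-F(m)=\sum_iu_i^2\ln\frac{\|m\|}{m_i}\ge0.$$
Let $G_0=\max\{G(u),\ln(1/\omega)\}$ and $\mathcal C=\{m>0:G(m)\le G_0+1\}$. The ratios $\|m\|/m_i$ are bounded on $\mathcal C$. Also, $G(m)\ge G_0$ implies $\min_im_i\le\omega\|m\|$.

Choose $0<\varepsilon\le\omega/6$ so that $\mu:=\gamma(\lambda-2\varepsilon)-1>(1-\gamma)\theta'$. By Lemma 3(ii) and (iii), there is $\eta>0$ with the following property. If $m\in\mathcal C$ and $\tilde Q$ is symmetric with $\|\tilde Q-Q(m)\|_F\le\eta$, then $J=S\circ\tilde Q$ satisfies
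$$\sum_iu_i^2\frac{(Jm)_i}{m_i}\ge\lambda-\varepsilon, \tag{9}$$
$$m^\top Jm\le(\lambda-5\varepsilon)\|m\|^2\quad\text{if }G(m)\ge G_0, \tag{10}$$
$$\text{the two largest eigenvalues of }J\text{ sum to at most }2\lambda-5\varepsilon. \tag{11}$$
For (11), apply Lemma 3(iii) on the hyperplane $x_1=0$ and use the Courant–Fischer theorem.

Fix a large $t_0$ and define
$$m_{t_0}=(a_{t_0}-a_1)u,\qquad m_{t+1}=A_tm_t.$$
The rows (6) correspond to $m_t^c=(a_t-a_1)u$. So by Step 2, we have $\|m_{t_0}^c-m_{t_0}\|\le1$ for all $c\ne0$, once $L$ is large and $V_0$ is small. We claim that
$$m_t\in\mathcal C\quad\text{and}\quad\|\tilde Q_t-Q(m_t)\|_F\le\eta\qquad\text{for all }t\ge t_0. \tag{12}$$

Assume (12) at the times $t_0,\dots,t-1$, and let $p$ be one of them. Each ratio $m_{p+1}(i)/m_p(i)$ is $1+O(\alpha_p)$. For large $t_0$, it follows that $m_{p+1}$ is positive and that $G$ changes by at most one. Taylor expansion and (9) give
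$$F(m_{p+1})-F(m_p)\ge\alpha_p\big(\gamma(\lambda-\varepsilon)-1\big)-O(\alpha_p^2)\ge\mu\alpha_p.$$
If $G(m_p)\ge G_0$, then (10) similarly gives $\ln\|m_{p+1}\|-\ln\|m_p\|\le\mu\alpha_p$, so $G$ does not increase. Hence $m_t\in\mathcal C$, and
$$\|m_q\|\ge e^{-G_0-1}e^{\mu(\tau_q-\tau_p)}\|m_p\|\qquad(t_0\le p\le q\le t). \tag{13}$$

**Step 5: Closing the induction.** We show that no solution of $x_{q+1}=A_qx_q$ outgrows $m_q$ by more than a constant factor. Start such a solution at time $p$, and write $x_q=\rho_qm_q+x_q^\perp$ with $x_q^\perp\perp m_q$.

For large $t_0$ the matrix $A_q$ is positive definite. By (11), it multiplies areas by at most $e^{(2\mu-\gamma\varepsilon)\alpha_q}$. The area spanned by $x_q$ and $m_q$ is $\|x_q^\perp\|\|m_q\|$. Dividing by $\|m_q\|^2$ and using (13),
$$\frac{\|x_q^\perp\|}{\|m_q\|}=O\Big(e^{-\gamma\varepsilon(\tau_q-\tau_p)}\frac{\|x_p\|}{\|m_p\|}\Big).$$
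Since $A_q^2=I+O(\alpha_q)$,
$$\rho_{q+1}-\rho_q=\frac{\langle x_q^\perp,A_q^2m_q\rangle}{\|m_{q+1}\|^2}=O\Big(\alpha_q\frac{\|x_q^\perp\|}{\|m_q\|}\Big).$$
Summing over $q$ yields $\|A_{t-1}\cdots A_p\|_2=O(\|m_t\|/\|m_p\|)$. Applying this to (7), and using (13) again, we get
$$\frac{\|m_t^c-m_t\|}{\|m_t\|}=O\Big(\frac1{\|m_{t_0}\|}+\sum_{p=t_0}^{t-1}\frac{\alpha_p}{\|m_{p+1}\|}\Big)=O\Big(\frac1{\|m_{t_0}\|}\Big).$$
By (8) and (13), every labeled row therefore satisfies
$$V_t(s,\cdot)=\big(\operatorname{diag}(m_t)\ell_s,\ 0\big)+O\big(\|m_t\|/\|m_{t_0}\|\big). \tag{14}$$

Let $\bar Y$ consist of the leading terms in (14) for the $2k$ bulk labels. Its row-space projector is $Q(m_t)\oplus0$, and $\sigma_k(\bar Y)\ge\min_im_t(i)$. The relay and absorbing rows have Frobenius norm $O(\|m_t\|)$. Lemma 4 gives
$$\|Q_t-Q(m_t)\oplus0\|_F=O\big(\|m_{t_0}\|^{-1}+L^{-1/2}\big).$$
This is at most $\eta$ if we choose first $t_0$ and then $L$ large enough. So (12) holds at time $t$.

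Finally, (13) and (14) bound $\|V_t\|_{\max}$ below by a positive multiple of $t^{\mu/(1-\gamma)}$, and $\mu/(1-\gamma)>\theta'$. ∎

## 5 Examples

**A six-state instance.** Let $N=3$ and $k=2$. The states are the six nonconstant vectors $s\in\{\pm1\}^3$. Task $j$ moves from $s$ to the vector whose $j$th entry is $s_j$ and whose other entries are $-s_j$. All rewards equal one, so $V_*$ is constant and has rank one.

Suppose row $s$ of $V_t$ is $\mathbf 1+a_ts$. Then $V_t^\top V_t$ has eigenvalue $18+2a_t^2$ on $\mathbf 1$ and eigenvalue $8a_t^2$ on $\mathbf 1^\perp$. For $a_t>\sqrt3$, truncation therefore subtracts the mean of each row. The target of entry $(s,j)$ is $1+\frac43\gamma a_ts_j$. Starting from $a_0=2$, for every $\gamma>3/4$ the synchronous iterates keep this form, with
$$a_t=2\prod_{p<t}\Big(1+\alpha_p\big(\tfrac43\gamma-1\big)\Big)\to\infty.$$

**The dimensions used by Bai et al.** Their main experiment has $N=200$ and $k=21$. For these dimensions the asynchronous threshold is about $0.132$.

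The threshold for different kernels lies between $0.218$ and $0.271$. The first bound follows from $\lambda(k,N)\le\sqrt k$ (Kadec and Snobar, 1971). For the second, take $Q=\frac12(I+C/\sqrt{41})$, where $C$ is the symmetric Paley conference matrix of order $42$. This gives $\lambda(21,200)\ge(1+\sqrt{41})/2$.

These are worst-case values. The experiment itself is synchronous with a common kernel, and Proposition 1 applies to it.

## 6 Discussion and Future Work

The stability of truncated SVD-TD learning for all discount factors depends on how the tasks are sampled. With general schedules or different kernels, it is guaranteed only up to the thresholds above, even when the value matrix has rank one. Two questions remain.

- **Convergence below the Thresholds:** Parts (a) of both theorems prove boundedness, not convergence to $V_*$. We have also not treated the critical values themselves.

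- **Restricted Schedules:** The schedule in Theorem 1 reacts to the run, the step sizes follow a global clock, and the values of $d$ and $B$ are very large. Proposition 1 rules out mean-square divergence under independent sampling with fixed frequencies. The thresholds for per-entry clocks, for a prescribed $B$, and for sampling along one trajectory are not determined here.

## 7 Appendix

### Proof of Proposition 1

Let $x_t(s,i)=\mathbb EV_t(s,i)^2$ and $\chi_t(s)=\sum_ix_t(s,i)$. By convexity, $(R+\gamma X)^2\le R^2/(1-\gamma)+\gamma X^2$. Therefore
$$\frac{x_{t+1}(s,i)-x_t(s,i)}{p_{si}}\le\alpha_t\Big(\frac1{1-\gamma}-x_t(s,i)+\gamma\sum_{s'}P(s,s')\,\mathbb E(V_tQ_t)(s',i)^2\Big).$$
Projection does not increase the norm of a row. So the sum of the right-hand side over $i$ is at most
$$\alpha_t\Big(\frac N{1-\gamma}-\big((I-\gamma P)\chi_t\big)(s)\Big).$$
Put $\nu^\top=\mathbf 1^\top(I-\gamma P)^{-1}$ and $\Psi_t=\sum_{s,i}\nu_sx_t(s,i)/p_{si}$. Then
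$$\Psi_{t+1}\le\Psi_t+\alpha_t\Big(\frac{dN}{(1-\gamma)^2}-\mathbb E\|V_t\|_F^2\Big).$$
Since $\mathbb E\|V_t\|_F^2\le\Psi_t\le C\,\mathbb E\|V_t\|_F^2$ for a constant $C\ge1$, the sequence $\Psi_t$ is bounded. ∎

### Proof of Lemma 1

The matrix $2Q-I$ is orthogonal, so
$$|(Qv)_j|\le\tfrac12|v_j|+\tfrac12\|(2Q-I)v\|\le\Lambda\|v\|_{\max}.$$
This is the usual proof of Buzano's inequality. For the second claim, the vectors $e_j+\sigma/\sqrt N$ and $e_j-\sigma/\sqrt N$ are nonzero and orthogonal. Project onto any $k$-dimensional subspace that contains the first and is orthogonal to the second. ∎

### Proof of Lemma 2

**Margins.** Let $W$ have $d_0$ rows. Consider matrices with $d_0$ *active* rows and any number of *passive* rows. Say that $V$ is *near* a move at scale $\rho$ if both of the following hold:

- the active block of $V/\rho$ is within $\mu$ of the move's segment in $\|\cdot\|_{\max}$;
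- the passive block of $V/\rho$ has Frobenius norm at most $\mu$.

The set of maximizers in (1) is upper semicontinuous in $V^\top V$, and admissibility is a strict condition on a compact set. We can therefore choose $\mu\in(0,1)$, independently of the number of passive rows, with the following property. Near any move, the target minus the moving entry has the required sign and absolute value at least $2\mu\rho$. No admissible move contains the zero matrix, so we may also assume $\|V\|_{\max}\ge\mu\rho$ there.

Now include the rewards and use $P_\xi$. If $\rho\ge2/\mu$ and $\xi$ is small, then near any move the conditional mean TD error of the moving entry has the required sign and absolute value at least $\mu\rho$. All sampled TD errors there are bounded by $C\rho$ for a constant $C$. Put $\epsilon=\mu/K$.

**Initialization.** Take $d$ to be a multiple of $d_0$, and split the states into groups of $d_0/2$ pairs. Each group of rows of $V_0/\varsigma$ is within $\epsilon$ of $W$ with the same positive probability, independently of the others. Choose $d$ and then $C'$ so that, with probability at least $1-\delta/3$, some group has this property and all rows of $V_0/\varsigma$ have norm at most $C'$. Declare the first such group active.

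For $t<B-1$, update exactly the passive entries. With probability at least $1-\xi dNB$, all transitions sampled in this phase are swaps. Since $\|Qv\|\le\|v\|$, each passive row then has norm at most
$$C'\varsigma e^{-(1-\gamma)\tau_{B-1}}+\frac{\sqrt N}{1-\gamma}$$
at time $B-1$. For large $B$ and $\varsigma$, this is at most $\epsilon\varsigma/\sqrt d$.

**Rounds.** From now on, update all entries whenever $t\equiv-1\pmod B$. These sweeps make the schedule $B$-regular. The run is divided into rounds of scales $\rho=\varsigma,K\varsigma,K^2\varsigma,\dots$. We show that each round starts with its active block within $\epsilon\rho$ of $\rho W$ and its passive block of Frobenius norm at most $\epsilon\rho$. This holds for the first round.

Within a round, write $V=V'+V''$. Here $V'$ is the starting matrix plus the conditional means of the updates made outside sweeps. The remainder $V''$ collects the sweeps and the centered noise. Process the moves in order. For each move, update only its moving entry, until that entry of $V'/\rho$ has reached or passed its endpoint. This rule depends only on the past and the instance.

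Suppose that so far
$$\|V''\|_F\le(K-1)\epsilon\rho. \tag{15}$$
Take $B$ so large that $C\alpha_{B-1}\le\epsilon$. By induction, the active block of $V'/\rho$ stays within $\epsilon$ of the current segment and finishes within $\epsilon$ of its endpoint. Indeed, $V$ is then near the move, so the moving entry advances in the required direction and overshoots by at most $\epsilon$. If it starts beyond the endpoint, it is already within $\epsilon$ of it.

The step sizes spent on a move of length $\ell$ sum to at most $(\ell+2\epsilon)/\mu$. Their total over a round is thus at most a constant $T_0$ that does not depend on $B$. Consecutive sweeps are separated by $B-1$ single-entry updates, and the step sizes decrease. Hence the sweeps in a round contribute at most
$$C\sqrt{dN}\,\rho\Big(\alpha_{B-1}+\frac{T_0}{B-1}\Big)$$
to $\|V''\|_F$. For large $B$ this is at most $(K-1)\epsilon\rho/2$.

Divide each centered noise increment by the scale of its round, and sum over all rounds until (15) first fails. This gives a martingale of total variance at most $C^2\sum_{t\ge B-1}\alpha_t^2$. For large $B$, Doob's inequality keeps its norm below $(K-1)\epsilon/4$ forever, with probability at least $1-\delta/3$. On this event the noise in any round contributes at most $(K-1)\epsilon\rho/2$, so (15) never fails.

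Each round then ends with its active block within $K\epsilon\rho$ of $K\rho W$ and its passive block of norm at most $K\epsilon\rho$. This is the starting condition for the next round. If any of the above events fails, use synchronous updates thereafter.

After fixing $B$, take $\xi_0\le\delta/(3dNB)$, so that the total failure probability is at most $\delta$. Each round multiplies the scale by $K$ and increases $\tau_t$ by at most $2T_0+1$. Since $\|V_t\|_{\max}\ge\mu\rho$ throughout, the conclusion holds for any
$$0<c<\frac{\ln K}{(1-\gamma)(2T_0+1)}.\qquad ∎$$

### Proof of Lemma 3

Let $n\ge k$ be the least integer with $\lambda(k,n)=\lambda$. Padding with zeros shows that $\lambda(k,\cdot)$ is nondecreasing. Since $\lambda(k,k)=1$, we have $n>k$.

We first show that if $(x,Q)$ attains $\lambda(k,n)$, then $x$ has no zero entry. We may assume $x\ge0$. Suppose $x_n=0$, and put $A_{ij}=x_ix_j\operatorname{sign}Q_{ij}$, with $\operatorname{sign}0=1$. The maximum of $\langle A,\cdot\rangle$ over $\mathcal Q_{k,n}$ is $\lambda$. As $Ae_n=0$, it is attained by a projector $Q'$ onto $k$ leading eigenvectors with $Q'e_n\in\{0,e_n\}$. Moreover $x^\top|Q'|x=\lambda$.

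The case $Q'e_n=0$ contradicts the minimality of $n$. Suppose $Q'e_n=e_n$. Since $\lambda>1$, some $i$ has $x_i>0$ and $Q'_{ii}<1$. Rotate both $x$ and $Q'$ by $45^\circ$ in the $(i,n)$ coordinate plane. In $x^\top|Q'|x$, the contribution of that $2\times2$ block rises from $x_i^2Q'_{ii}$ to
$$\tfrac12x_i^2\big((1+Q'_{ii})+(1-Q'_{ii})\big)=x_i^2.$$
The sum of the other contributions is unchanged. This contradicts maximality.

Part (iii) now follows by compactness for any sign matrix $S$, because $x^\top(S\circ Q)x\le|x|^\top|Q||x|$.

Take a maximizing pair $(u,Q_\circ)$ with $u>0$. Since $u$ maximizes the Rayleigh quotient, $|Q_\circ|u=\lambda u$. No row of $Q_\circ$ vanishes, so its range contains a vector with no zero entry. Conjugating $Q_\circ$ by a diagonal sign matrix makes this vector positive and leaves $|Q_\circ|$ unchanged. Rescaling the vector and setting $S=\operatorname{sign}Q_\circ$ gives (i).

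For (ii), put $A=USU$ with $U=\operatorname{diag}(u)$. The projector $Q_\circ$ maximizes $\langle A,\cdot\rangle$ over $\mathcal Q_{k,n}$, so it commutes with $A$. Let $D=\operatorname{diag}(m_i/u_i)$ and $E=D^{-1}Q(m)D$. Then $E$ is a projection onto $H$, possibly oblique, so $Q_\circ E=E$ and $EQ_\circ=Q_\circ$. The sum in (ii) equals
$$\sum_{i,j}A_{ij}E_{ij}=\operatorname{tr}(AQ_\circ E)=\operatorname{tr}(Q_\circ AE)=\operatorname{tr}(AEQ_\circ)=\operatorname{tr}(AQ_\circ)=\lambda.\qquad ∎$$

### Proof of Lemma 4

Let $b=\|Y-\bar Y\|_F+L^{-1/2}\|Z\|_F$. Accuracy gives
$$\|Y(I-Q)\|_F\le L^{-1/2}\|V(I-Q)\|_F\le\kappa L^{-1/2}\|V(I-\bar Q)\|_F\le\kappa b.$$
Therefore
$$\sigma_k(\bar Y)\|\bar Q(I-Q)\|_F\le\|\bar Y(I-Q)\|_F\le(\kappa+1)b.$$
For projectors of equal rank, $\|Q-\bar Q\|_F=\sqrt2\,\|\bar Q(I-Q)\|_F$. The claim follows from $\sqrt2(\kappa+1)\le3\kappa$. ∎
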